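# THE LONGEST CONVERGENT STEP FOR MAXIMIZING A LIKELIHOOD FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton–Raphson iteration on the reciprocal likelihood converges from every starting value in every regular one-dimensional exponential family, provided the maximum likelihood estimate exists. We determine all iterations with this property whose step is a continuous function of the score $d$ and the information $v$. If the step is odd in $d$, the condition is that it lies strictly between $0$ and $2R$ for $d\ne0$, where $R=\operatorname{arsinh}(d/\sqrt v)/\sqrt{v+d^2}$. In particular, a power $L^{-\alpha}$ of the likelihood can replace $L^{-1}$ if and only if $\alpha>\alpha^*\approx0.1836$. In any fixed family with finite support, the step $R$ reduces the number of iterations from linear to logarithmic in the starting distance.

We also consider sign-symmetric steps, computed from the score and the cumulants up to order $r\ge2$ at the current point, that converge in all these families. The least number of such steps needed in the normal family, from a distance of $\lambda$ standard deviations, is asymptotically $\lambda^2/(4\lfloor r/2\rfloor\log\lambda)$.

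*Key words*: Exponential families, global convergence, Newton–Raphson algorithm, reciprocal likelihood, variance function.

## 1. INTRODUCTION

The likelihood equation of a one-dimensional exponential family is easy to state, but the usual *Newton–Raphson* step $d/v$, the score divided by the information, can diverge even for a tossed coin. Jensen, Johansen & Lauritzen (1988, 1991) found a remedy that needs no line search. Applied to the *reciprocal* likelihood, the method takes the step $d/(v+d^2)$, and this converges in every regular family whenever the estimate exists. Their 1991 paper also shows that the usual step suffices for infinitely divisible families. One is led to ask how much of the extra term $d^2$ is needed, and more generally how long a step can be if it is to work in all families at once.

Step lengths have been studied for other classes of functions. Hildebrand (2021) and Ivanova & Hildebrand (2022) found optimal damping for self-concordant functions, and Sun & Tran-Dinh (2019) treated generalized self-concordant ones. These results rest on a bound for the third derivative in terms of the second, and no such bound holds across exponential families. Minka (2000) obtained steps by fitting non-quadratic local models, and Shestakov et al. (2025) described in general how transforming the objective rescales the Newton step. In the negative direction, Wasilkowski (1980) showed that no stationary iteration using linear information converges globally for all complex analytic functions with simple zeros.

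Here we answer the question for steps that depend continuously on $d$ and $v$. Such a step works in all regular one-dimensional families as soon as it works in the two-point families. If it is odd in $d$, *the fair coin is the only test*, and the condition becomes an explicit inequality. The step that is exact for the fair coin improves on that of Jensen, Johansen & Lauritzen, which is the first term of its power series. Finally we ask what higher cumulants can add. For sign-symmetric steps we find the best possible speed in the normal family, including the constant. Throughout, the iteration has no memory and makes no trial evaluations.

## 2. UNIVERSAL STEP RULES

Let $h$ be a real function on an open interval $D$. The *iteration with step $h$* is $\vartheta_{n+1}=\vartheta_n+h(\vartheta_n)$. If this point falls outside $D$, we follow Jensen, Johansen & Lauritzen and go half way from $\vartheta_n$ to the end point in question. We begin with a version of the two-cycle criterion of Coppel (1955) that allows for this modification.

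**LEMMA 1.** *Let $h$ be continuous and have the sign of $\hat\vartheta-\vartheta$, where $\hat\vartheta\in D$. Suppose that no pair $a<\hat\vartheta<b$ in $D$ satisfies*

$$h(a)\ge b-a\quad\text{and}\quad -h(b)\ge b-a. \tag{2.1}$$

*Then the iteration with step $h$ converges to $\hat\vartheta$ from every starting value.*

*Proof.* The step actually taken has the sign of $h$. Its length is at most $|h|$, and at least the smaller of $|h|$ and half the distance to the boundary. We may assume that no iterate equals $\hat\vartheta$. If the iterates eventually stay on one side of $\hat\vartheta$, they converge monotonically to a point of $D$ where $h=0$, that is, to $\hat\vartheta$.

Otherwise they fall into finite runs on alternate sides, each run moving towards $\hat\vartheta$. Let $c_j$ be the last point of the $j$th run. The step from $c_j$ reaches at least as far as $c_{j+1}$, so $|h(c_j)|\ge|c_{j+1}-c_j|$. Since (2.1) is excluded, $|h(c_{j+1})|<|c_{j+1}-c_j|$. Hence run $j+2$ lies between $c_j$ and $\hat\vartheta$.

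The $c_j$ below $\hat\vartheta$ therefore increase to a limit $a$, those above decrease to a limit $b$, and (2.1) holds by continuity. If $a<b$, then $h(a)>0>h(b)$, so $a<\hat\vartheta<b$, which is excluded. Thus $a=b=\hat\vartheta$. ∎

Let $\mu$ be a measure on the line, not concentrated at one point. By a *family* we mean the exponential family of densities $e^{\vartheta x}/\varphi(\vartheta)$ with respect to $\mu$, where $D=\{\vartheta\mid\varphi(\vartheta)<\infty\}$ is open and non-empty. The observation $x$ is always assumed to lie in the interior of the convex support of $\mu$. The mean $\tau(\vartheta)$ maps $D$ increasingly onto that interior, and the maximum likelihood estimate $\hat\vartheta$ is the solution of $\tau(\vartheta)=x$; see Barndorff-Nielsen (1978).

Write $Y=X-x$, let $K(\vartheta)=1/L(\vartheta)=\varphi(\vartheta)e^{-\vartheta x}$ be the reciprocal likelihood, and put

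$$d=x-\tau(\vartheta),\qquad v=\operatorname{var}_\vartheta(X),\qquad \rho^2=E_\vartheta(Y^2)=v+d^2 .$$

A *rule of order $r$* is a function $H(d,\kappa_2,\dots,\kappa_r)$ of the score and the cumulants of $X$ at the current parameter value, where $\kappa_2=v$. It is *symmetric* if it changes sign when $X$ and $x$ do. For $r=2$ this means $H(-d,v)=-H(d,v)$. It is *universal* if the iteration with step $H$ converges to $\hat\vartheta$ for every family, observation and starting value.

The rule that will serve as a yardstick is

$$R(d,v)=\frac1\rho\operatorname{artanh}\frac d\rho=\frac{\operatorname{arsinh}(d/\sqrt v)}{\sqrt{v+d^2}}=\frac{d}{\rho^2}+\frac{d^3}{3\rho^4}+\cdots . \tag{2.2}$$

Its first term is the Newton–Raphson step for $K$.

Convergence will be deduced from the function

$$B(\vartheta,h)=E_\vartheta\left\{\frac{Y}{1+e^{-hY}}\right\},$$

which is strictly increasing in $h$ and equals $-d/2$ at $h=0$. We call a step $h$ at $\vartheta\ne\hat\vartheta$ *safe* if $h$ has the sign of $d$ and $B(\vartheta,h)$ has the opposite sign.

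**LEMMA 2.** *If $h$ is continuous on $D$ and $h(\vartheta)$ is safe at every $\vartheta\ne\hat\vartheta$, then the iteration with step $h$ converges to $\hat\vartheta$ from every starting value.*

*Proof.* For $a,b\in D$ we have

$$K(a)B(a,b-a)=\int\frac{y-x}{e^{-a(y-x)}+e^{-b(y-x)}}\,\mu(dy)=K(b)B(b,a-b). \tag{2.3}$$

If $a<\hat\vartheta<b$ satisfied (2.1), then

$$B(a,b-a)\le B(a,h(a))<0,\qquad B(b,a-b)\ge B(b,h(b))>0,$$

contrary to (2.3). Now apply Lemma 1. ∎

**LEMMA 3.** *Every step $h$ with $0<h/R(d,v)<2$ is safe.*

*Proof.* By changing the sign of $Y$ we may assume $d>0$, so that $h>0$. The expansion

$$z\tanh z=\sum_{j\ge0}\frac{2z^2}{z^2+(j+\frac12)^2\pi^2}$$

shows that $g(w)=\sqrt w\tanh(h\sqrt w/2)$ is strictly concave for $w\ge0$. Since $2/(1+e^{-z})=1+\tanh(z/2)$, Jensen's inequality gives

$$2B(\vartheta,h)=-d+E_\vartheta\, g(Y^2)\le -d+\rho\tanh(h\rho/2). \tag{2.4}$$

The right side is negative precisely when $h<2R$. ∎

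*Remark.* The logistic weight, and the symmetry behind (2.3), are those of Barker (1965) and Bennett (1976). When $\mu$ is symmetric about $x$, (2.4) with $h=-2\vartheta$ amounts to a known bound from statistical physics, with a two-point extremal; see Merhav & Kafri (2010), Timpanaro et al. (2019) and Zhang (2019). Identity (2.3) is what lets us dispense with symmetry of $\mu$.

By a *fair coin* we mean a family generated by equal masses at two points, with $x$ midway between them.

**THEOREM 1.** *For a continuous symmetric rule $H(d,v)$ the following are equivalent:*

(a) *$H$ is universal;*

(b) *the iteration converges to $\hat\vartheta$ from every starting value for every fair coin;*

(c) *$0<H(d,v)<2R(d,v)$ for all $d>0$ and $v>0$.*

*Proof.* Lemmas 2 and 3 show that (c) implies (a), and (a) contains (b).

Assume (b), and consider the coin with $Y=\pm\rho$. Here $\hat\vartheta=0$, $d=-\rho\tanh(\rho\vartheta)$ and $v=\rho^2-d^2$, so $R(d,v)=-\vartheta$. The map $T(\vartheta)=\vartheta+H$ is odd and continuous. At a point $\vartheta<0$ we cannot have $H=0$, which gives a false fixed point, or $H=2R$, which gives the cycle $\{\vartheta,-\vartheta\}$. So one of the relations

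$$H<0,\qquad 0<H<2R,\qquad H>2R$$

holds for all $\vartheta<0$. The first and the last give $|T(\vartheta)|>|\vartheta|$ for all $\vartheta\neq0$, contrary to (b). Every pair $d>0$, $v>0$ occurs for some $\rho$ and $\vartheta<0$, and (c) follows. ∎

*Remark.* Inequality (2.4) is strict unless $|Y|$ is constant. Hence even the limiting rule $2R$ converges in all cases except that of a two-point family with $x$ at the midpoint. Note also that any continuous rule, of any order, becomes universal when its step is clipped to the interval between $R/2$ and $3R/2$.

The Newton–Raphson step for $L^{-\alpha}$, $\alpha>0$, is

$$H_\alpha(d,v)=\frac{d}{v+\alpha d^2}.$$

Define

$$A(t)=\frac{\coth t}{2t}-\frac1{\sinh^2t},\qquad \alpha^*=\max_{t>0}A(t).$$

The maximum exists, since $A$ tends to $-\infty$ at $0$ and to $0$ from above at infinity. Numerically $\alpha^*\approx0.1836$, attained at $t\approx2.066$.

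**COROLLARY 1.** *The rule $H_\alpha$ is universal if and only if $\alpha>\alpha^*$. For $0<\alpha<\alpha^*$ there is a family on four points in which it has an attracting cycle of period two, and so fails on an open set of starting values.*

*Proof.* Put $d/\rho=u=\tanh t$. Then $H_\alpha<2R$ reads

$$\frac{u}{1-(1-\alpha)u^2}<2t,$$

which is equivalent to $\alpha>A(t)$. The first claim follows from Theorem 1.

Let $0<\alpha<\alpha^*$. If $\mu$ is symmetric about $x=0$, the iteration sends $\pm t$ to $\mp f(t)$, where $f(t)=H_\alpha(\tau(t),v(t))-t$. It suffices to produce an attracting fixed point $t>0$ of $f$.

For the coin on $\pm1$, the difference $f(t)-t$ is negative for small and for large $t$, and positive where $A(t)>\alpha$. Up to a negative factor it equals

$$\{1-(1-\alpha)w\}\sum_{j\ge0}\frac{w^j}{2j+1}-\frac12,\qquad w=\tanh^2t .$$

The constant term is positive, and for $j\ge1$ the coefficient of $w^j$ has the sign of $(2j-1)/(2j+1)-(1-\alpha)$. There are thus at most two changes of sign. By Descartes' rule for power series (Pólya & Szegő 1976, Part V), there are at most two zeros in $0<w<1$, counted with multiplicity. Both are therefore simple, and at the smaller one $f(t_0)=t_0$ and $p=f'(t_0)>1$.

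Now add masses $cM^{-3}e^{-Mt_0}$ at $\pm M$, and call the new function $f_M$. At $t=t_0+z/M$ this changes $K$ and $K'$ by $O(M^{-2})$, and $K''$ by $ce^z/M+o(1/M)$. Since $\partial H_\alpha/\partial v<0$ for $d>0$,

$$M\{f_M(t_0+z/M)-t_0\}\to pz-c'e^z\qquad(M\to\infty),$$

where $c'$ is a fixed positive multiple of $c$. The convergence is locally uniform in complex $z$, so it also holds for derivatives. Put $z_0=p/(p-1)$ and choose $c$ so that $c'=pe^{-z_0}$. The limit map then fixes $z_0$ and has derivative zero there. Hence $f_M$ has an attracting fixed point for large $M$. ∎

Thus the fifth root of the reciprocal likelihood may always be used, but the sixth root may not.

To treat rules without symmetry we use the variance function. Write $m=E_\vartheta(Y)=-d$, let $V(m)$ be the variance as a function of $m$, and put $S(m)=V(m)+m^2$. Since $dm/d\vartheta=V$,

$$b-a=\int_{m(a)}^{m(b)}\frac{dm}{V(m)},\qquad S'=\frac{\kappa_3}{v}+2m,\qquad S''=\frac{v(\kappa_4+2v^2)-\kappa_3^2}{v^3}\ge0. \tag{2.5}$$

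The last numerator is the determinant of the covariance matrix of $X-\tau$ and $(X-\tau)^2$. This is the inequality of Pearson (1916).

Given $m_1<0<m_2$ and $v_1,v_2>0$, let $Q$ be the quadratic polynomial with leading coefficient $-1$ and $Q(m_i)=v_i$. Put

$$\ell=\int_{m_1}^{m_2}\frac{dm}{Q(m)}.$$

**THEOREM 2.** *For a continuous rule $H(d,v)$, symmetric or not, the following are equivalent:*

(a) *$H$ is universal;*

(b) *the iteration converges to $\hat\vartheta$ for every two-point family, observation and starting value;*

(c) *$H(d,v)$ has the sign of $d$, and $\min\{H(-m_1,v_1),-H(-m_2,v_2)\}<\ell$ for all $m_1<0<m_2$ and $v_1,v_2>0$.*

*Proof.* Assume (c). Take any family and any $a<\hat\vartheta<b$, and let $(m_1,v_1)$ and $(m_2,v_2)$ be the values of $(m,v)$ at $a$ and $b$. By (2.5), $V-Q$ is convex. It vanishes at $m_1$ and $m_2$, so $V\le Q$ between them, and $b-a\ge\ell$. Thus (2.1) fails, and Lemma 1 gives (a), which contains (b).

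Assume (b). For a fair coin, $H$ has no zero on either side of $\hat\vartheta$ and so has constant sign on each side. The wrong sign would drive the iterates away from $\hat\vartheta$. Hence $H$ has the sign of $d$, and $H(0,v)=0$ by continuity.

Given $m_i$ and $v_i$, write $Q(m)=(m-y_1)(y_2-m)$ with $y_1<m_1<m_2<y_2$. The family on $\{y_1,y_2\}$, with $x=0$, has variance function $Q$. Its means $m_1,m_2$ are attained at points $a<\hat\vartheta<b$ with $b-a=\ell$.

If the inequality in (c) fails, the map $T(\vartheta)=\vartheta+H$ has $T(a)\ge b$ and $T(b)\le a$. Since $T(\hat\vartheta)=\hat\vartheta$, some $c\in[a,\hat\vartheta)$ has $T(c)=b$, and then $T^2(c)\le c$. By (b), $T^2(\vartheta)-\vartheta$ has no zero below $\hat\vartheta$, so it is negative for all $\vartheta<\hat\vartheta$. But then $T^{2n}(c)$ decreases, contrary to (b). ∎

## 3. ONE-SIDED CONVERGENCE

The proof of Jensen, Johansen & Lauritzen gives more than convergence. For each family and observation, at least one of the intervals $D\cap[\hat\vartheta,\infty)$ and $D\cap(-\infty,\hat\vartheta]$ is mapped into itself, so the iterates cross the estimate at most once. We call a rule with this property *one-sided*. Among symmetric one-sided rules of order two there is a best one, much as Laguerre's method takes the longest guaranteed step for polynomials with real roots (Parlett 1964).

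**THEOREM 3.** *Let $H(d,v)$ be symmetric and positive for $d>0$. Then $H$ is one-sided if and only if $H\le R$ for all $d>0$.*

*Suppose this holds and that $(\vartheta_0-\hat\vartheta)\,\kappa_3(\hat\vartheta)\ge0$. Then the iterates of $R$ and of $H$ from $\vartheta_0$ satisfy*

$$|\vartheta_n^R-\hat\vartheta|\le|\vartheta_n^H-\hat\vartheta|\qquad\text{for all }n.$$

*Proof.* If $H>R$ for some $d>0$ and $v$, the fair coin with $\rho^2=v+d^2$ has crossings in both directions.

For the remaining claims we may change the sign of $X$ and assume $\kappa_3(\hat\vartheta)\ge0$ and $\vartheta_0\ge\hat\vartheta$. By (2.5), $S$ is convex with $S'(0)\ge0$, so it is non-decreasing for $m\ge0$. Put $T_R(\vartheta)=\vartheta+R$. For $\vartheta\ge\hat\vartheta$ we have $\rho^2=S(m)$, and (2.2) and (2.5) give

$$T_R(\vartheta)-\hat\vartheta=\int_0^m\left\{\frac1{S(u)-u^2}-\frac1{S(m)-u^2}\right\}du. \tag{3.1}$$

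The integrand is non-negative and non-decreasing in $m$. Hence $T_R$ is non-decreasing on $D\cap[\hat\vartheta,\infty)$. If $H\le R$ for $d>0$, then on this interval

$$\hat\vartheta\le T_R(\vartheta)\le\vartheta+H\le\vartheta .$$

So $H$ is one-sided, and $\hat\vartheta\le\vartheta^R_n\le\vartheta^H_n$ follows by induction. ∎

The rule $R$ is universal by Theorem 1. It converges at least quadratically, since it is smooth and $R=d/v+O(d^3)$.

**COROLLARY 2.** *The rule $H_\alpha$ is one-sided if and only if $\alpha\ge2/3$.*

*Proof.* The condition is $u/\{1-(1-\alpha)u^2\}\le\operatorname{artanh}u$ for $0<u<1$. The terms in $u^3$ show that $\alpha\ge2/3$ is necessary. The left side decreases in $\alpha$, and for $\alpha=2/3$ the inequality holds term by term, because $3^j\ge2j+1$. ∎

*Example 1.* Let $X$ be the logarithm of a gamma variable with unit scale and unknown shape $\beta$. With $\psi$ the digamma function and $d_n=x-\psi(\beta_n)$, the rule $R$ gives

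$$\beta_{n+1}=\beta_n+\frac{\operatorname{arsinh}\{d_n/\sqrt{\psi'(\beta_n)}\}}{\sqrt{\psi'(\beta_n)+d_n^2}} .$$

Here $\kappa_3=\psi''<0$. From any $\beta_0<\hat\beta$ the iterates therefore increase to $\hat\beta$, and each is at least as close as the corresponding iterate for the reciprocal likelihood.

When the sample space is finite, the gain is exponential.

**THEOREM 4.** *Fix a family with finite support, an observation and a tolerance $\varepsilon>0$. As $|\vartheta_0|\to\infty$, the rule $R$ comes within $\varepsilon$ of $\hat\vartheta$ in $O(\log|\vartheta_0|)$ steps. Each rule $H_\alpha$, $\alpha>0$, needs at least a constant multiple of $|\vartheta_0|$ steps.*

*Proof.* Let $b>0$ and $b-\delta$ be the two largest values of $Y$. As $\vartheta\to\infty$, both $|d|$ and $\rho$ tend to $b$, and $\log v\sim-\delta\vartheta$. Hence

$$|H_\alpha|\to\frac1{\alpha b},\qquad |R|=\frac1\rho\log\frac{\rho+|d|}{\sqrt v}\sim\frac{\delta\vartheta}{2b}.$$

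The case $\vartheta\to-\infty$ is similar. So $H_\alpha$ is bounded, which proves the second claim.

Outside a compact interval $I$, the ratio $|R|/|\vartheta-\hat\vartheta|$ lies between positive constants $c<1$ and $C$. There a step that does not cross $\hat\vartheta$ multiplies the distance by at most $1-c$. There is at most one crossing, and it multiplies the distance by at most $C$. Thus $I$ is reached in $O(\log|\vartheta_0|)$ steps. Finally, $T_R$ is continuous and $\hat\vartheta$ is locally attracting, so the convergence is uniform on $I$. ∎

## 4. HIGHER CUMULANTS

We now ask what universality costs in the easiest of all cases. Let $X$ be normal with mean $\vartheta$ and variance $1$, and let $x=0$. For a symmetric rule $H$, let $N_H(\lambda)$ be the number of steps from $\vartheta_0=-\lambda$ to the interval $[-1,1]$.

The ordinary Newton–Raphson method needs one step. The reciprocal likelihood needs asymptotically $\lambda^2/2$ steps, since it moves $\lambda/(1+\lambda^2)$ at a time. One might hope that enough cumulants would let a rule recognize the normal family and recover the single step. The following theorem shows exactly how much they help.

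**THEOREM 5.** *Let $r\ge2$ and $s=2\lfloor r/2\rfloor$. Every symmetric universal rule $H$ of order $r$, continuous or not, satisfies*

$$\liminf_{\lambda\to\infty}\ \frac{N_H(\lambda)\log\lambda}{\lambda^2}\ \ge\ \frac1{2s}.$$

*There is a continuous symmetric universal rule of order $s$ for which the ratio converges to $1/(2s)$.*

The lower bound comes from families that the rule cannot tell from the normal one.

**LEMMA 4.** *Let $\varepsilon>0$. For all sufficiently large $\lambda$ and every $h\ge(s+\varepsilon)\lambda^{-1}\log\lambda$, there is a finitely supported measure $\mu$, symmetric about $0$, whose family at $\vartheta=-h/2$ has the same first $r$ cumulants as $N(-\lambda,1)$.*

*Proof.* It suffices to find a finitely supported probability measure $\nu$ with these cumulants such that

$$\nu\{y\}=e^{-hy}\nu\{-y\}\qquad\text{for all }y. \tag{4.1}$$

We then take $\mu(dy)=e^{hy/2}\nu(dy)$.

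Let $z_0,\dots,z_r$ be the nodes of the Gauss–Hermite quadrature with $r+1$ points. Its weights are positive and reproduce the moments $\gamma_0,\dots,\gamma_r$ of $N(0,1)$. Put $e_i=e^{-h(\lambda-z_i)}$ and $f_i=e^{-h(3\lambda-z_i)}\le e_i$. Let $\nu_i$ have masses $1,\ e_i,\ e_i,\ e_if_i$ at the points

$$-(\lambda-z_i),\qquad \lambda-z_i,\qquad -(3\lambda-z_i),\qquad 3\lambda-z_i,$$

respectively. Each $\nu_i$ satisfies (4.1), and

$$\int(y+\lambda)^j\,\nu_i(dy)=z_i^j+\{1+(-1)^j\}e_i(2\lambda-z_i)^j+e_if_i(4\lambda-z_i)^j .$$

The assumption on $h$ gives $e_i\lambda^s\to0$ as $\lambda\to\infty$, uniformly in $h$. For $j\le r$ the middle term vanishes unless $j$ is even, in which case $j\le s$. The last term is $O(e_i^2\lambda^{2s})$, since $r\le2s$. The matrix of these integrals therefore tends uniformly to the Vandermonde matrix $(z_i^j)$.

For large $\lambda$, the equations

$$\sum_iq_i\int(y+\lambda)^j\,\nu_i(dy)=\gamma_j,\qquad j=0,\dots,r,$$

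thus have a solution close to the quadrature weights, and so positive. Take $\nu=\sum q_i\nu_i$. ∎

*Proof of Theorem 5.* Let $h(\lambda)=H(\lambda,1,0,\dots,0)$ be the step taken at $\vartheta=-\lambda$ in the normal family. Suppose that $\lambda$ is large and $h(\lambda)\ge(s+\varepsilon)\lambda^{-1}\log\lambda$. Apply Lemma 4 with $h=h(\lambda)$ and take $x=0$. In the resulting family the rule moves from $-h/2$ to $h/2$, and by symmetry it moves back. This contradicts universality. Hence there is a $\lambda_1$ such that

$$h(\lambda)<(s+\varepsilon)\frac{\log\lambda}{\lambda}<1\qquad\text{for all }\lambda\ge\lambda_1 .$$

Put $F(\lambda)=\lambda^2/\log\lambda$. For large $\lambda$ we have $0<F'(\lambda)\le2\lambda/\log\lambda$, and the right side is increasing. So if $\lambda_1$ is large enough, a step from any $|\vartheta|\ge\lambda_1$ lowers $F(|\vartheta|)$ by at most $2(s+\varepsilon)$. It follows that

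$$N_H(\lambda)\ge\frac{F(\lambda)-F(\lambda_1)}{2(s+\varepsilon)},$$

and the lower bound is proved.

To attain it, put $Z=X-\tau(\vartheta)$, $c_s=E_\vartheta(Z^s)$ and $w=\sqrt{2v}$. For $d>0$ define

$$R_s=\frac1{d+w}\log\frac{(d-w)d^{s-1}}{5c_s}\qquad\text{if }(d-w)d^{s-1}>5c_s,$$

and $R_s=0$ otherwise. We claim that $h=R_s$ is safe whenever it is positive.

We have $Y=Z-d$. The event $|Z|<w$ has probability at least $1/2$ by Chebyshev's inequality. On this event $Y<0$, and

$$\frac{Y}{1+e^{-hY}}\le-\frac{d-w}{2}\,e^{-h(d+w)}=-\frac{5c_s}{2d^{s-1}} .$$

On the event $Y>0$ we have $Z>d$, so the same ratio is at most $Z\le Z^s/d^{s-1}$. Elsewhere the ratio is non-positive. As $s$ is even,

$$B(\vartheta,h)\le-\frac{5c_s}{4d^{s-1}}+\frac{c_s}{d^{s-1}}<0 ,$$

which proves the claim.

Let $H=\max(R,R_s)$ for $d>0$, extended by symmetry and by $H=0$ at $d=0$. This is a continuous rule of order $s$ whose steps are safe, so it is universal by Lemma 2.

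In the normal family $R\sim\lambda^{-1}\log\lambda$ and $R_s\sim s\lambda^{-1}\log\lambda$. Each step therefore lowers $F(|\vartheta|)$ by $2s+o(1)$ as $|\vartheta|\to\infty$. Moreover $B(-\lambda,2\lambda)=0$ by (2.3) and the symmetry of the normal density, so every safe step strictly reduces $|\vartheta|$. By continuity, any fixed range $1\le|\vartheta|\le\lambda_1$ is crossed in a bounded number of steps. Hence $N_H(\lambda)\sim F(\lambda)/(2s)$. ∎

*Example 2.* In the normal family, the rule $R$ needs asymptotically $\lambda^2/(2\log\lambda)$ steps, fewer than the reciprocal likelihood by a factor $\log\lambda$. The best symmetric universal rule of order two needs half as many as $R$. To leading order the third cumulant brings no further gain, while the fourth halves the number again.
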